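# Identification and Minimax Rates for Latent Volatility in the Tensor-Factor-BEKK Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tensor-Factor-BEKK model of Gong and Jiang (2026) describes an array of $d$ returns through $r$ latent factors with Kronecker-structured BEKK volatility. Their root-$T$ theory requires $T=o(d)$. We study how far this condition can be relaxed when the noise is conditionally homoskedastic and conditionally uncorrelated with the factors, but not necessarily independent of them. Call a mode *active* if its ARCH and GARCH matrices are not proportional. Under a nonsingular ARCH matrix, eight moments and further regularity conditions, two active modes allow root-$T$ estimation of all ARCH and GARCH coefficients once $d$ exceeds a constant. With a single factor, by contrast, two models with i.i.d. innovations generate exactly the same data although their coefficients differ by order $d^{-1/2}$. No estimator can then dispense with $T=o(d)$. For martingale difference innovations, near parameters with a small ARCH matrix, the minimax rate for these coefficients is $T^{-1/2}+d^{-1/2}$ for one factor, $T^{-1/2}$ for at least two active modes, and $T^{-1/2}+d^{-1}$ otherwise, apart from an exceptional set when $r=2$. At fixed dimension, under a rank condition and a spectral radius bound, two active modes are necessary and sufficient for local identification of these coefficients, even with i.i.d. innovations.

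## 1 Introduction

Returns sorted by sector, size and other characteristics form arrays whose volatility is largely driven by a few common factors. Gong and Jiang (2026) model such data by the Tensor-Factor-BEKK (TF-BEKK) model. A latent tensor follows the recursion of Engle and Kroner (1995), with coefficient matrices that are Kronecker products over the modes. For mode dimensions $d_1,\dots,d_m$ with product $d$, their Theorem 6.3 gives a centered root-$T$ normal limit for a two-step estimator. Its growth condition requires $T=o(d)$ and $T=o(d_k^2)$ for every $k$. Their equity application has $d=45$ and an estimation window of 800 days, so it matters whether the restriction comes from the method or from the model.

Earlier work on latent volatility factors follows three lines. The first extracts the factors and treats them as observed; see Jung et al. (2022), Yu et al. (2025), and Barigozzi and D'Innocenzo (2026). Its guarantees require a diverging cross section. The second fixes the dimension and specifies the distribution of factors and noise (Harvey et al., 1992; Fiorentini et al., 2004). The third, which is closest to this paper, works with conditional moments. Sentana and Fiorentini (2001) identify loadings from heteroskedasticity. Meddahi and Renault (2004) study the autoregressive variance structure that survives a loss of information. Doz and Renault (2004) estimate such structures by instrumental variables and show that conditional variances alone do not identify the whole factor model. These arguments recover volatility persistence. The mode-specific spillover measures of Gong and Jiang (2026) also require its division into ARCH and GARCH effects.

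We make three contributions. The first concerns identification. Under a rank condition the data determine the persistence operator. Conversely, any two parameters that share this operator and satisfy a spectral radius bound generate the same data for suitable noise. The ARCH and GARCH matrices $(A,B)$ are then locally identified exactly when at least two modes are active. This cannot occur in a vector factor model.

Second, we construct estimators with the following rates, for nonsingular $A$ and under Assumption 3.1.

| Latent tensor | $(A,B)$ | Intercept $\Omega$ |
|---|---|---|
| One factor | $T^{-1/2}+d^{-1/2}$ | $T^{-1/2}+d^{-1}$ |
| Several factors, at most one active mode | $T^{-1/2}+d^{-1}$ | $T^{-1/2}+d^{-1}$ |
| At least two active modes | $T^{-1/2}$ | $T^{-1/2}+d^{-1}$ |

The dimension need only exceed a constant. With exactly two factors, the middle row excludes the cases $B\propto A$ and $\operatorname{tr}(A^{-1}B)=0$.

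Third, we show that every entry is minimax optimal near parameters with a small ARCH matrix. Each term in $d$ comes from two models with identical laws for the entire observed process. The $d^{-1/2}$ example has i.i.d. innovations, as in Gong and Jiang (2026), and needs no smallness condition. The $d^{-1}$ examples have martingale difference innovations.

We use the noise restrictions stated in Section 6.1 of Gong and Jiang (2026). We have not seen the further conditions in their supplement. The noise in our examples depends on the factors, so our lower bounds in $d$ do not apply to models that impose independence.

Section 2 presents the model and its identification, Section 3 the estimators, and Section 4 the lower bounds. Section 5 concludes. Proofs appear in the supplement that follows.

*Notation.* The space $\mathbb S$ of symmetric $r\times r$ matrices has inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\rho$ for the spectral radius, ${}^*$ for an adjoint, and $\mathrm{Id}$ for the identity map on $\mathbb S$. For an $r\times r$ matrix $A$, the bold symbol $\mathbf A$ is the map $X\mapsto AXA^\top$ on $\mathbb S$. The outer product $X\boxtimes Y$ is the map $Z\mapsto\langle Y,Z\rangle X$. Positive constants $c,C$ may change from line to line.

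## 2 The TF-BEKK model

### 2.1 Model specification

Fix known ranks $r_1,\dots,r_m$ with product $r$. The vectorized observation satisfies

$$
x_t=\sqrt d\,Us_t+e_t,\qquad H_{t+1}=\Omega+As_ts_t^\top A^\top+BH_tB^\top. \tag{2.1}
$$

Here $U=U_m\otimes\cdots\otimes U_1$ is unknown, and each $U_k\in\mathbb R^{d_k\times r_k}$ has orthonormal columns. The orientation is fixed by known reference matrices $J_k$ with orthonormal columns: each $J_k^\top U_k$ is symmetric positive definite. This is the convention in equation (6.2) of Gong and Jiang (2026). Put $J=J_m\otimes\cdots\otimes J_1$ and $W=J^\top U$.

The process $(s_t,e_t)$ is strictly stationary and square integrable, with natural filtration $\mathcal G_t$. Both components have conditional mean zero, and

$$
\mathbb E(s_ts_t^\top\mid\mathcal G_{t-1})=H_t,\qquad
\mathbb E(e_ts_t^\top\mid\mathcal G_{t-1})=0,\qquad
\mathbb E(e_te_t^\top\mid\mathcal G_{t-1})=\Sigma_e \tag{2.2}
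$$

for a constant matrix $\Sigma_e$. Following Drost and Nijman (1993), we call such a model *semi-strong*. It is *strong* if, in addition, $\eta_t=H_t^{-1/2}s_t$ is independent of $\mathcal G_{t-1}$. Gong and Jiang (2026) use the strong model.

The parameter $\theta=(\Omega,A,B)$ is *admissible* if each component is a Kronecker product of $r_k\times r_k$ matrices and

$$
\Omega\succ0,\qquad \det A\ne0,\qquad A_{11}>0,\qquad B_{11}>0,\qquad \rho(A\otimes A+B\otimes B)<1 .
$$

All parameters below are admissible. Write $A=A_m\otimes\cdots\otimes A_1$, and similarly for $B$. Mode $k$ is *active* if $A_k$ and $B_k$ are linearly independent. When at least two ranks exceed one, almost every parameter has at least two active modes.

### 2.2 Identification

The *persistence operator* is $\Phi=\mathbf A+\mathbf B$. In terms of it,

$$
H_{t+1}=\Omega+\Phi H_t+\mathbf A(s_ts_t^\top-H_t). \tag{2.3}
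$$

**Proposition 2.1.**

(i) *If $\theta$ has at least two active modes and $\theta'$ has the same persistence operator, then $(A',B')$ equals $(A,B)$ or $(B,A)$.*

(ii) *If $\theta$ has at most one active mode, then for all small $\phi$ the parameter*

$$
\theta_\phi=(\Omega,\ A\cos\phi+B\sin\phi,\ B\cos\phi-A\sin\phi) \tag{2.4}
$$

*is admissible and has the same persistence operator.*

Sums of BEKK terms are known to have nonunique representations (Engle and Kroner, 1995). Part (i) removes the rotation by an elementary form of the uniqueness of tensor decompositions (Kruskal, 1977).

Let $\mathcal F_t$ be the filtration of $x_t$. Call a model *regular* if the support of $\operatorname{Var}(x_t\mid\mathcal F_{t-1})-\operatorname{Var}(x_t)$ spans a space of dimension $r(r+1)/2$. This rank condition involves only the observed process.

**Theorem 2.2.** *Fix any dimensions $d_k\ge r_k$.*

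(i) *Two regular semi-strong models with the same law of $\{x_t\}$ have the same $U$ and $\Phi$.*

(ii) *Suppose that $\theta$ and $\theta'$ have the same $\Phi$ and that each satisfies*

$$
\rho(rA\otimes A+B\otimes B)<1. \tag{2.5}
$$

*Then there are regular strong models with parameters $\theta$ and $\theta'$ and the same law of $\{x_t\}$.*

Say that $(A,B)$ is *locally identified* at $\theta$ if it has a neighborhood in which no other pair belongs to a regular model with the same observed law as a regular model at $\theta$. Proposition 2.1 and Theorem 2.2 immediately give the following.

**Corollary 2.3.** *Let $\theta$ satisfy (2.5). In both the strong and the semi-strong class, $(A,B)$ is locally identified at $\theta$ if and only if at least two modes are active.*

For example, suppose that (2.5) holds, $A_k$ is diagonal, $B_k$ is not, and no other mode is active. Then $\theta$ has no ARCH spillover in mode $k$, while $\theta_\phi$ does. For the two models of Theorem 2.2(ii), every test has the same rejection probability at every sample size.

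The noise in Theorem 2.2(ii) is large. We next consider noise whose covariance stays bounded as $d$ grows.

## 3 Estimation and asymptotic theory

### 3.1 The estimators

Let $n=\lfloor T/2\rfloor$. Steps 1–4 use the first $n$ observations. Bars denote sample averages and $\widehat{\operatorname{Cov}}$ denotes sample covariance, with unavailable end terms omitted. Put $y_t=x_t/\sqrt d$ and $p_t=J^\top y_t$. The instruments $w_{it}$ are the entries of $p_{t-j}p_{t-j}^\top$ for $j=1,\dots,\ell$, where $\ell$ is fixed.

*Step 1: factors.* Set

$$
\widehat\Lambda=\arg\min_{\Lambda\in\mathbb R^{d\times r}}\sum_i\big\|\widehat{\operatorname{Cov}}\{(y_t-\Lambda p_t)p_t^\top,w_{it}\}\big\|^2,\qquad
\widehat s_t=(\widehat\Lambda^\top\widehat\Lambda)^{1/2}p_t,\qquad V_t=\widehat s_t\widehat s_t^\top .
$$

*Step 2: persistence and intercept.* Minimizing over linear maps on $\mathbb S$, set

$$
\widehat\Phi=\arg\min_{\Phi'}\sum_i\big\|\widehat{\operatorname{Cov}}(V_{t+1}-\Phi'V_t,w_{it})\big\|^2,\qquad
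\widehat\Omega=\overline{V_{t+1}-\widehat\Phi V_t}.
$$

*Step 3: a pilot.* Let $\epsilon_t=V_{t+1}-\widehat\Omega-\widehat\Phi V_t$ and $\Gamma_j=\overline{\epsilon_{t+j}\boxtimes\epsilon_t}$. Over a compact parameter space $\Theta$, let $\widetilde\theta$ minimize

$$
\|\Omega'-\widehat\Omega\|+\|\Phi'-\widehat\Phi\|+\|\Gamma_1+\mathbf B'\Gamma_0+(\mathbf B')^2\Gamma_1^*\| .
$$

*Step 4: Kronecker projection.* Fix $\varrho>0$ and put $\widetilde\Theta=\{\theta'\in\Theta:\|\theta'-\widetilde\theta\|\le\varrho\}$. Let $(\widehat A,\widehat B)$ minimize $\|\Phi'-\widehat\Phi\|$ over $\widetilde\Theta$.

*Step 5: a correction for fewer than two active modes.* For $X,Y\in\mathbb S$, the Kulkarni–Nomizu product from Riemannian geometry is

$$
(X\wedge Y)_{ijkl}=X_{ik}Y_{jl}+X_{jl}Y_{ik}-X_{il}Y_{jk}-X_{jk}Y_{il}.
$$

The entries of $uu^\top\wedge vv^\top$ are $(u_iv_j-u_jv_i)(u_kv_l-u_lv_k)$. Hence

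$$
\|uu^\top\wedge vv^\top\|\le C\|u\|^2\|u-v\|^2. \tag{3.1}
$$

Because the BEKK update has rank one, this inequality will remove the first-order effect of the noise.

On the second half of the sample, run $G_{t+1}=\widetilde\Omega+\widetilde{\mathbf A}V_t+\widetilde{\mathbf B}G_t$ from $G_{n+1}=\widetilde\Omega$. With $\Xi=\widetilde{\mathbf A}^{-1}\widehat\Phi-\mathrm{Id}$, define

$$
m_t=\{\widetilde{\mathbf A}^{-1}(V_{t+1}-\widehat\Omega)-\Xi G_t\}\wedge V_t-\{\Xi(V_t-G_t)\}\wedge G_t .
$$

For $N\in\mathbb R^{r\times r}$, put $\mathsf T_tN=(NG_t+G_tN^\top)\wedge G_t$. Let $(\check A,\check B)$ minimize over $\widetilde\Theta$

$$
\|\Phi'-\widehat\Phi\|+\Big\|\overline{\|G_t\|^{-2}\,\mathsf T_t^*\{m_t+\mathsf T_t(\widetilde A^{-1}A'-I)\}}\Big\|. \tag{3.2}
$$

Steps 1 and 2 combine prespecified projections, as in Fan and Liao (2022), with instruments of the kind used by Doz and Renault (2004). The quadratic equation in Step 3 comes from closed-form GARCH estimation (Kristensen and Linton, 2006; Sbrana and Poloni, 2013).

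### 3.2 Regularity conditions

**Assumption 3.1.** For a constant $M$ and a sequence $\alpha_n\to0$:

(i) $W\succeq M^{-1}I$.

(ii) $\mathbb E\|s_t\|^8\le M$, and $\mathbb E\{(b^\top e_t)^8\mid\mathcal G_{t-1}\}\le M$ for every unit vector $b$.

(iii) $\operatorname{Var}(s_t^\top Xs_t\mid\mathcal G_{t-1})\ge M^{-1}\|X\|^2$ for every $X\in\mathbb S$.

(iv) $\mathbb P(n^{-1}\sum_{t=1}^n\|s_t\|^4>M)\le\alpha_n$ for every $n$.

For suitable $M$ and $\alpha_n$, condition (iii) holds in a strong model whose innovations have a density, and (iv) holds for any fixed ergodic factor process satisfying (ii). Let $\mathcal P$ be the class of semi-strong models with $\theta\in\Theta$ that satisfy Assumption 3.1.

### 3.3 Rates of convergence

**Theorem 3.2.** *There are $\ell$, $\varrho$ and $d_0$, depending only on $\Theta$ and $M$, such that the following hold as $T\to\infty$, uniformly over $\mathcal P$ and over all mode dimensions with $d\ge d_0$.*

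(i) *$\widehat\Omega-\Omega=O_p(T^{-1/2}+d^{-1})$ and $\widetilde\theta-\theta=O_p(T^{-1/2}+d^{-1/2})$.*

(ii) *If every point of $\Theta$ has at least two active modes, then $(\widehat A,\widehat B)-(A,B)=O_p(T^{-1/2})$.*

(iii) *Suppose that $r\ge3$, or that $r=2$ and every point of $\Theta$ has $B\not\propto A$ and $\operatorname{tr}(A^{-1}B)\ne0$. Then $(\check A,\check B)-(A,B)=O_p(T^{-1/2}+d^{-1})$.*

The normalized mode-specific matrices and their spillover intensities are smooth functions of $(A,B)$, so they inherit these rates. Part (ii) allows $d$ to stay fixed, in which case the factor estimates $\widehat s_t$ need not be consistent. We do not claim that the estimator attains the oracle variance.

## 4 Lower bounds

**Theorem 4.1.** *In each part, there are $c$, $M$ and $d_0$ such that the stated models exist for all mode dimensions with $d\ge d_0$ and satisfy Assumption 3.1 with $\alpha_n=0$.*

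(i) *Let $r=1$ and let $\theta_0$ be admissible. Define $\theta$ by*

$$
\Omega=\Omega_0,\qquad A^2=A_0^2+cd^{-1/2},\qquad B^2=B_0^2-cd^{-1/2}.
$$

*There are strong models at $\theta_0$ and $\theta$, both with $\Sigma_e=I_d$, that have the same law of $\{x_t\}$.*

(ii) *Let the ranks be arbitrary and let $(\Omega_0,A_*,B_0)$ be admissible. For every sufficiently small $a>0$, the point $\theta_0=(\Omega_0,aA_*,B_0)$ has the following property. A single law of $\{x_t\}$ is generated by a semi-strong model at every $\theta$ with $\Phi=\Phi_0$ and $\|\theta-\theta_0\|\le c/d$.*

In part (i), any estimator has the same distribution under the two models, while the two root-$T$ centerings differ by order $\sqrt{T/d}$. A centered normal limit under both therefore forces $T=o(d)$. Over a class containing these models, this requirement of Gong and Jiang (2026) cannot be weakened by any estimator, even if $U$ and $\Sigma_e$ are known.

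Call $\theta_0$ a *small-ARCH point* if it is as in part (ii) and satisfies (2.5). Multiplying $A_*$ by $a$ changes neither the active modes nor the spillover intensities.

**Corollary 4.2.** *Let $\Theta$ contain all admissible parameters near a small-ARCH point $\theta_0$, and let $M$ be large enough. Put*

$$
\psi=T^{-1/2}+\begin{cases}d^{-1/2},& r=1,\\ d^{-1},& r\ge2\text{ and }\theta_0\text{ has at most one active mode},\\ 0,&\theta_0\text{ has at least two active modes.}\end{cases}
$$

*There are $c>0$ and $d_0$ such that, for all $T\ge1$ and $d\ge d_0$, all estimators based on $x_1,\dots,x_T$ satisfy*

$$
\sup_{\mathcal P}\mathbb P\{\|(A^\dagger,B^\dagger)-(A,B)\|\ge c\psi\}\ge c,\qquad
\sup_{\mathcal P}\mathbb P\{\|\Omega^\dagger-\Omega\|\ge c(T^{-1/2}+d^{-1})\}\ge c .
$$

The conditions in Theorem 3.2(ii) and (iii) are open. Taking $\Theta$ to be a small compact neighborhood of $\theta_0$ therefore makes the upper and lower bounds agree, except in the cases with $r=2$ excluded from part (iii).

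## 5 Conclusion

When noise is restricted only through conditional moments, the Kronecker structure does more than reduce the parameter count. With two active modes it separates latent ARCH from GARCH effects, and under Assumption 3.1 it gives root-$T$ estimation without a diverging cross section. With one factor, the condition $T=o(d)$ cannot be removed.

Three questions remain open. We have not shown that the $d^{-1}$ lower bounds persist with i.i.d. innovations. We have not shown that they persist for large ARCH matrices. Finally, we have not determined the rate in the exceptional cases with $r=2$.

## Supplementary Material

### S.1 Proof of Proposition 2.1 and a local version

Associate with $A$ and $B$ the bilinear forms $f_A(u,v)=u^\top Av$ and $f_B(u,v)=u^\top Bv$. The operator $\Phi$ determines

$$
u^\top\Phi(vv^\top)u=f_A^2+f_B^2=(f_A+if_B)(f_A-if_B).
$$

A bilinear form of rank at least two is irreducible over $\mathbb C$, since a nontrivial factorization would be a linear form in $u$ times a linear form in $v$.

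(i) Two active modes imply $r\ge4$. Since $A$ is nonsingular and is the average of $A+iB$ and its conjugate, these two matrices have rank at least two. Unique factorization gives $A'+iB'=e^{i\phi}(A\pm iB)$, so $A'=A\cos\phi\mp B\sin\phi$.

Take an active mode $k$, and let $A_{-k},B_{-k}$ be the Kronecker products over the other modes. They are linearly independent because another mode is active. Rearranging the entries of $A'$ gives the matrix

$$
\cos\phi\,\operatorname{vec}(A_k)\operatorname{vec}(A_{-k})^\top\mp\sin\phi\,\operatorname{vec}(B_k)\operatorname{vec}(B_{-k})^\top .
$$

It must have rank one, as $A'$ is a Kronecker product. Hence $\sin\phi\cos\phi=0$, and the sign normalization finishes the proof.

(ii) The matrices $A$ and $B$ have proportional factors in all modes but at most one, so their linear combinations are Kronecker products. Expanding (2.4) shows that $\Phi$ is unchanged. The other admissibility conditions are open. ∎

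**Lemma S.1.** *There are $C$ and $\varrho$ such that, for $\theta,\theta'\in\Theta$ with $\|\theta'-\theta\|\le2\varrho$, the distance $\|(A',B')-(A,B)\|$ is at most*

(a) *$C\|\Phi'-\Phi\|$, under the condition of Theorem 3.2(ii);*

(b) *$C\|\Phi'-\Phi\|+C|\operatorname{tr}\{A^{-1}(A'-A)\}|$, under the condition for $r=2$ in Theorem 3.2(iii).*

*Proof.* Otherwise, compactness gives pairs converging to some $\theta\in\Theta$ along which the bounding expression is of smaller order than the distance. Along a subsequence, the normalized differences converge to some $(\dot A,\dot B)\ne0$ with $f_Af_{\dot A}+f_Bf_{\dot B}=0$. The form $f_A$ is irreducible and does not divide $f_B$. Hence $(\dot A,\dot B)=\lambda(B,-A)$ with $\lambda\ne0$.

In case (b) we also have $\operatorname{tr}(A^{-1}\dot A)=0$, a contradiction.

In case (a), the normalized Kronecker factors are smooth functions of $A$. After reordering the modes, this gives $\dot A=\dot A_k\otimes A_{-k}+A_k\otimes\dot A_{-k}$ for an active mode $k$. Choose linear functionals with $g(A_k)=h(A_{-k})=0$ and $g(B_k)=h(B_{-k})=1$. Applying $g\otimes h$ to $\dot A=\lambda B$ gives $\lambda=0$, again a contradiction. ∎

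### S.2 Proof of Theorem 2.2

**Part (i).** Let $\bar\Delta_t=\mathbb E(H_t\mid\mathcal F_{t-1})-\mathbb EH_t$. By (2.2),

$$
\operatorname{Var}(x_t\mid\mathcal F_{t-1})-\operatorname{Var}(x_t)=d\,U\bar\Delta_tU^\top .
$$

Regularity says that the support of $\bar\Delta_t$ spans $\mathbb S$. The observed law thus determines the range of $U$. It then determines $U$, the only orthonormal basis of that range with $J^\top U$ symmetric positive definite, and hence $\bar\Delta_t$. Finally, (2.3) gives $\mathbb E(\bar\Delta_{t+1}\mid\mathcal F_{t-1})=\Phi\bar\Delta_t$, which determines $\Phi$.

The constructions below use two devices.

**Embedding.** Suppose that a stationary process $(s_t,z_t,H_t)$ obeys the recursion in (2.1). Suppose also that, conditionally on the past of some filtration to which it is adapted,

$$
\mathbb Es_t=\mathbb Ez_t=0,\qquad \mathbb Es_ts_t^\top=\mathbb Ez_ts_t^\top=H_t,\qquad \mathbb Ez_tz_t^\top=H_t+\Sigma \tag{S.1}
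$$

for a constant $\Sigma$. With an independent i.i.d. sequence $g_t\sim N(0,I_d)$, set

$$
x_t=\sqrt d\,Jz_t+(I-JJ^\top)g_t .
$$

This is a model with $U=J$, $e_t=\sqrt d\,J(z_t-s_t)+(I-JJ^\top)g_t$ and $\Sigma_e=dJ\Sigma J^\top+I-JJ^\top$. Indeed, $H_t$ is a function of past factors because $\rho(B)<1$, so (2.2) follows by iterated expectations. The law of $\{z_t\}$ determines that of $\{x_t\}$.

**A reference distribution.** For any $r'>r$, let $F$ be a spherical distribution with covariance $I_r$, supported in $\{\|\eta\|^2\le r'\}$. We take its density to be positive near zero and to have a Lipschitz square root. Such a density is obtained from a smooth bump near the sphere of radius $\sqrt r$ and a small bump at the origin, after rescaling.

The covariance operator of $\zeta\zeta^\top$ under $F$ is invertible on $\mathbb S$. Let $q(\zeta)$ be its inverse applied to $\zeta\zeta^\top-I$. Then $q$ is even, is bounded on the support, and satisfies

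$$
\int q\,dF=0,\qquad \int\langle X,q(\zeta)\rangle\,\zeta\zeta^\top F(d\zeta)=X\quad(X\in\mathbb S). \tag{S.2}
$$

We also use Boussama et al. (2011, Theorem 2.4): a BEKK recursion with $\rho(A\otimes A+B\otimes B)<1$, whose i.i.d. standardized innovations have a density positive near zero, has a stationary ergodic solution.

Under (2.5), choose $r'$ with $\rho(r'\mathbf A+\mathbf B)<1$. With innovations from $F$ we have $H_{t+1}\preceq\Omega+(r'\mathbf A+\mathbf B)H_t$. Iteration and stationarity give

$$
\Omega\preceq H_t\preceq(\mathrm{Id}-r'\mathbf A-\mathbf B)^{-1}\Omega . \tag{S.3}
$$

**Part (ii).** Choose $r'$ to work for both parameters, and carry out the following construction for each. Let $s_t=H_t^{1/2}\eta_t$ be the stationary solution with $\eta_t\sim F$, and put $\Delta_t=H_t-\mathbb EH_t$. For a large common $\sigma$, define

$$
\tau_t(\zeta)=\sigma^{-2}\langle\Delta_t,q(\zeta)\rangle,\qquad
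N_t(\zeta)=H_t^{-1/2}\big[\mathbf A^{-1}\{\sigma^{-2}(\zeta\zeta^\top-I)-\tau_t(\zeta)\Phi\Delta_t\}\big]H_t^{-1/2},
$$

$$
k_t(\eta,\zeta)=1+\tau_t(\zeta)+\sigma^{-1}\zeta^\top H_t^{1/2}\eta+\langle N_t(\zeta),q(\eta)\rangle .
$$

By (S.3), $k_t>0$ for large $\sigma$. Also $\int k_t(\eta,\zeta)F(d\zeta)=1$. Using fresh randomness, draw $\zeta_t$ from $k_t(\eta_t,\zeta)F(d\zeta)$, and set $z_t=\sigma\zeta_t$.

Given the past, $(\eta_t,\zeta_t)$ has density $k_t$ with respect to $F\times F$, and $\zeta_t$ has density $1+\tau_t$. Symmetry and (S.2) give (S.1) with $\Sigma=\sigma^2I-\mathbb EH_t$. The embedded model is strong.

It remains to compute the observed law. By (2.3), $\Delta_{t+1}=\Phi\Delta_t+\mathbf A\{H_t^{1/2}(\eta_t\eta_t^\top-I)H_t^{1/2}\}$. Integrating out $\eta_t$ gives

$$
\int\Delta_{t+1}k_t\,F(d\eta)=(1+\tau_t)\Phi\Delta_t+\mathbf A(H_t^{1/2}N_tH_t^{1/2})=\Phi\Delta_t+\sigma^{-2}(\zeta\zeta^\top-I).
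$$

Define a linear map on $\mathbb R\times\mathbb S$ by

$$
\mathsf M(\zeta)(b,X)=\big(b+\sigma^{-2}\langle X,q(\zeta)\rangle,\ \ \Phi X+b\sigma^{-2}(\zeta\zeta^\top-I)\big).
$$

We have shown that, for bounded $\varphi$, the conditional mean of $\varphi(\zeta_t)(1,\Delta_{t+1})$ given the past is $\int\varphi(\zeta)\mathsf M(\zeta)(1,\Delta_t)F(d\zeta)$. Iterate this identity and use $\mathbb E\Delta_1=0$. The density of $(\zeta_1,\dots,\zeta_T)$ with respect to $F^T$ is then the first coordinate of

$$
\mathsf M(\zeta_T)\cdots\mathsf M(\zeta_1)(1,0).
$$

This is an observable operator representation in the sense of Jaeger (2000). It depends on the parameter only through $\Phi$, so the two observed laws coincide.

Finally, $\mathbb E(\bar\Delta_{t+1}\mid\zeta_t)=\mathbb E(\Delta_{t+1}\mid\zeta_t)=\sigma^{-2}(\zeta_t\zeta_t^\top-I)$. The support of the right side spans $\mathbb S$, so both models are regular. ∎

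### S.3 Proof of Theorem 3.2

It suffices to argue along an arbitrary sequence of models and dimensions with $T\to\infty$. We repeatedly use the fact that an average of martingale differences whose norms are bounded in $L^2$ is $O_p(T^{-1/2})$, in any dimension. By compactness, $\|\mathbf B^j\|\le C\gamma^j$ on $\Theta$ for some $\gamma<1$. Until part (iii), all constants depend only on $\Theta$ and $M$.

**Preliminary bounds.** Put

$$
\nu_t=d^{-1/2}W^{-1}J^\top e_t,\quad z_t=s_t+\nu_t,\quad S_t=s_ts_t^\top,\quad Z_t=z_tz_t^\top,\quad \xi_t=S_t-H_t .
$$

Then $p_t=Wz_t$ and $\mathbb E(Z_t\mid\mathcal G_{t-1})=H_t+\Sigma$, where $\Sigma$ is constant and $\|\Sigma\|\le C/d$. Minkowski's inequality, applied to the squared coordinates of $e_t$, gives $\mathbb E\|y_t\|^8\le C$.

On either half of the sample, with probability tending to one,

$$
\overline{\|S_t\|^2}+\overline{\|H_t\|^2}\le C,\quad \overline{\|Z_t-S_t\|^2}\le C/d,\quad K:=\overline{\xi_t\boxtimes\xi_t}\succeq c\,\mathrm{Id},\quad \widehat{\operatorname{Cov}}(H_t,H_t)\succeq c\,\mathrm{Id}. \tag{S.4}
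$$

The first bound follows from Assumption 3.1(iv) and the recursion. The second follows from the Cauchy–Schwarz inequality after centering $d^2\|\nu_t\|^4$ at its bounded conditional mean. The third follows by centering $\xi_t\boxtimes\xi_t$ and using Assumption 3.1(iii). For the fourth, (2.3) gives $\widehat{\operatorname{Cov}}(H_t,H_t)\succeq\mathbf AK\mathbf A^*-o_p(1)\mathrm{Id}$.

**Relevance of the instruments.** Let $H_t^\ell=\sum_{j=1}^\ell\mathbf B^{j-1}\mathbf AZ_{t-j}$. After subtracting a constant, $H_t-H_t^\ell$ has sample root mean square at most $C(\gamma^\ell+d^{-1/2})$, with $C$ free of $\ell$. Since $Z_t-H_t-\Sigma$ is a martingale difference,

$$
\|\widehat{\operatorname{Cov}}(Z_t,H_t^\ell)-\widehat{\operatorname{Cov}}(H_t,H_t)\|\le C(\gamma^\ell+d^{-1/2})+o_p(1).
$$

Moreover, $\langle X,H_t^\ell\rangle$ is a linear combination of the instruments with coefficient norm at most $C\|X\|$. For large $\ell$ and $d_0$, it follows that with probability tending to one

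$$
\sum_i\widehat{\operatorname{Cov}}(\langle X,Z_t\rangle,w_{it})^2\ge c\|X\|^2\quad\text{for all }X\in\mathbb S. \tag{S.5}
$$

The same holds with $p_tp_t^\top$ in place of $Z_t$.

**Step 1.** Let $\Lambda=UW^{-1}$. Then $y_t-\Lambda p_t=d^{-1/2}(I-\Lambda J^\top)e_t$, so $(y_t-\Lambda p_t)p_t^\top$ has constant conditional mean by (2.2). The criterion at $\Lambda$ is therefore $O_p(T^{-1})$. With $P_i=\widehat{\operatorname{Cov}}(p_tp_t^\top,w_{it})$, we obtain $\sum_i\|(\widehat\Lambda-\Lambda)P_i\|^2=O_p(T^{-1})$.

Taking $X=bb^\top$ in (S.5) gives $\sum_i\|P_ib\|^2\ge c\|b\|^2$. Apply this to each row to get $\|\widehat\Lambda-\Lambda\|=O_p(T^{-1/2})$. Since $\Lambda^\top\Lambda=W^{-2}$,

$$
\widehat s_t=\widehat Rz_t,\qquad \widehat R=(\widehat\Lambda^\top\widehat\Lambda)^{1/2}W=I+O_p(T^{-1/2}).
$$

**Step 2.** By (2.3),

$$
Z_{t+1}-\Phi Z_t-\Omega-(\mathrm{Id}-\Phi)\Sigma=(Z_{t+1}-H_{t+1}-\Sigma)+\mathbf A\xi_t-\Phi(Z_t-H_t-\Sigma).
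$$

Each term on the right is a martingale difference and remains one after multiplication by $w_{it}$. Replacing $Z_t$ by $V_t$ changes the sample moments by $O_p(T^{-1/2})$. Hence (S.5) gives

$$
\widehat\Phi-\Phi=O_p(T^{-1/2}),\qquad \widehat\Omega-\Omega=(\mathrm{Id}-\Phi)\Sigma+O_p(T^{-1/2}). \tag{S.6}
$$

**Step 3.** Let $\mathcal E$ stand for any term of norm at most $Cd^{-1/2}+O_p(T^{-1/2})$. We have $S_{t+1}-\Omega-\Phi S_t=\xi_{t+1}-\mathbf B\xi_t$. By (S.4) and (S.6), this differs from $\epsilon_t$ by $\mathcal E$ in sample root mean square. Thus

$$
\Gamma_0=K+\mathbf BK\mathbf B^*+\mathcal E,\qquad \Gamma_1=-\mathbf BK+\mathcal E .
$$

Uniformly in $\theta'\in\Theta$, it follows that

$$
\Gamma_1+\mathbf B'\Gamma_0+(\mathbf B')^2\Gamma_1^*=Y-\mathbf B'Y\mathbf B^*+\mathcal E,\qquad Y=(\mathbf B'-\mathbf B)K .
$$

The map $Y\mapsto Y-\mathbf B'Y\mathbf B^*$ has a uniformly bounded inverse, given by a geometric series. The pilot criterion is $\mathcal E$ at $\theta$, and hence also at $\widetilde\theta$. Therefore $\widetilde\Omega-\Omega$, $\widetilde{\mathbf B}-\mathbf B$ and $\widetilde{\mathbf A}-\mathbf A$ are all $\mathcal E$.

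If $a_j$ denotes column $j$ of $A$, then $\mathbf A$ determines $a_1a_1^\top$ and $a_1a_j^\top+a_ja_1^\top$. As $A_{11}\ge c$ on $\Theta$, the matrix $A$ is a Lipschitz function of $\mathbf A$ there. The same applies to $B$. Hence

$$
\|\widetilde\theta-\theta\|\le Cd^{-1/2}+O_p(T^{-1/2}).
$$

Together with (S.6), this proves (i).

**Part (ii).** Take $\varrho$ from Lemma S.1 and enlarge $d_0$ so that $Cd_0^{-1/2}\le\varrho/2$. Then $\theta\in\widetilde\Theta$ with probability tending to one. On that event, the minimizer in Step 4 has a persistence operator within $2\|\widehat\Phi-\Phi\|$ of $\Phi$. Lemma S.1(a) and (S.6) give (ii).

**Part (iii).** The claim is trivial along subsequences with bounded $d$, since $\Theta$ is compact. Assume then that $d\to\infty$. Put $\delta=T^{-1/2}+d^{-1/2}$ and $\delta'=T^{-1/2}+d^{-1}$, so that $\delta^2\le2\delta'$. Work on the $\mathcal G_n$-measurable event

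$$
\|\widetilde\theta-\theta\|\le\kappa\delta,\qquad \|\widehat R-I\|+\|\widehat\Phi-\Phi\|+\|\widehat\Omega-\Omega\|\le\kappa\delta' .
$$

Its probability is eventually as close to one as desired if $\kappa$ is large. Constants may now depend on $\kappa$.

Let $D=\widetilde A^{-1}A=I+N$, so that $N=O(\delta)$. For $t>n$, both $\widehat s_t-Ds_t$ and $V_t-S_t$ are $O(\delta)$ in $L^4$. Subtracting the two recursions shows that $G_t-H_t$ is $O(\delta+\gamma^{t-n})$ in $L^4$. Up to errors of order $\delta'$ in $L^4$,

$$
\mathbb E(V_t\mid\mathcal G_{t-1})=H_t,\qquad
\mathbb E\{\widetilde{\mathbf A}^{-1}(V_{t+1}-\widehat\Omega)\mid\mathcal G_t\}=\mathbf DS_t+(\mathrm{Id}-\mathbf D)H_t+\Xi H_t .
$$

Substitute these into $m_t$. Up to an error of order $\delta'$ in $L^1$,

$$
\mathbb E(m_t\mid\mathcal G_{t-1})=\mathbb E\{(\mathbf DS_t)\wedge V_t\mid\mathcal G_{t-1}\}+\{\Xi(H_t-G_t)\}\wedge(H_t-G_t)+\{(\mathrm{Id}-\mathbf D)H_t\}\wedge H_t .
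$$

In $L^1$, the first term is $O(\delta^2)$ by (3.1). The second is $O(\delta^2+\gamma^{t-n})$. The third equals $-\mathsf T_tN+O(\delta^2+\gamma^{t-n})$.

The weights $\|G_t\|^{-2}\mathsf T_t^*$ are bounded and $\mathcal G_{t-1}$-measurable. Also, $m_t-\mathbb E(m_t\mid\mathcal G_{t-1})$ is a sum of two martingale differences bounded in $L^2$. Hence (3.2) is $O_p(\delta')$ at $\theta$, and therefore at its minimizer. Taking the difference gives

$$
\check\Phi-\Phi=O_p(\delta'),\qquad \mathsf S\{\widetilde A^{-1}(\check A-A)\}=O_p(\delta'),\qquad \mathsf S:=\overline{\|G_t\|^{-2}\mathsf T_t^*\mathsf T_t}. \tag{S.7}
$$

*The case $r\ge3$.* Direct summation gives

$$
\sum_{j,l}(G^{-1})_{jl}(X\wedge G)_{ijkl}=\{(r-2)X+\operatorname{tr}(G^{-1}X)G\}_{ik}.
$$

A second contraction with $G^{-1}$ gives $2(r-1)\operatorname{tr}(G^{-1}X)$. Thus $\|X\|\le C\|G\|\,\|X\wedge G\|$ whenever $G\succeq cI$, as is the case for $G_t$.

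For $\|N'\|=1$, let $f_t=\|N'G_t+G_tN'^\top\|$, which is at most $2\|G_t\|$. Then $\langle N',\mathsf SN'\rangle\ge c\,\overline{f_t^2\|G_t\|^{-4}}$, and Hölder's inequality gives

$$
\overline{f_t^2}\le\Big(\overline{f_t^2\|G_t\|^{-4}}\Big)^{1/3}\Big(4\,\overline{\|G_t\|^4}\Big)^{2/3}.
$$

By (S.4), $\overline{G_t\boxtimes G_t}\succeq c\,\mathrm{Id}$ with probability tending to one. If $N'X+XN'^\top=0$ for every $X\in\mathbb S$, then $N'$ is antisymmetric and commutes with every symmetric matrix, so $N'=0$. Hence $\overline{f_t^2}\ge c$ uniformly over $\|N'\|=1$. Since $\overline{\|G_t\|^4}=O_p(1)$, we obtain $\|\mathsf S^{-1}\|=O_p(1)$, and (S.7) gives the claim.

*The case $r=2$.* Four entries of $X\wedge G$ equal $\pm\det(G)\operatorname{tr}(G^{-1}X)$, and the others vanish. Hence

$$
\mathsf SN'=16\,\overline{(\det G_t/\|G_t\|)^2}\ \operatorname{tr}(N')\,I,
$$

where the average is bounded below. From (S.7),

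$$
|\operatorname{tr}\{A^{-1}(\check A-A)\}|\le O_p(\delta')+o_p(1)\|\check A-A\| .
$$

Lemma S.1(b) completes the proof. ∎

### S.4 Proof of Theorem 4.1

Put $\varepsilon=1/d$.

**Part (i).** Let $\alpha=A_0^2$, $\alpha'=\alpha+c\sqrt\varepsilon$ and $b=A_0^2+B_0^2<1$. Fix $0<\kappa<\min(\alpha/2,1-b)$. Take independent i.i.d. sequences $u_t$, $\chi_t$ and $\zeta_t$ that are uniform on $[-1,1]$, uniform on $\{-1,1\}$, and standard normal, respectively. Let $h_t$ be the bounded stationary solution of

$$
h_{t+1}=\Omega_0+(b+\kappa u_t)h_t .
$$

Define

$$
\eta_t=\chi_t\sqrt{1+\kappa u_t/\alpha},\qquad \eta_t'=\chi_t\sqrt{1+\kappa u_t/\alpha'},\qquad s_t=\sqrt{h_t}\,\eta_t,\qquad s_t'=\sqrt{h_t}\,\eta_t' .
$$

Both innovation sequences are i.i.d. with mean zero and variance one, and

$$
h_{t+1}=\Omega_0+\alpha s_t^2+(b-\alpha)h_t=\Omega_0+\alpha's_t'^2+(b-\alpha')h_t .
$$

Thus $s_t$ and $s_t'$ are strong GARCH processes at $\theta_0$ and $\theta$ with the same volatility path.

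Let $\lambda=\mathbb E\eta_t\eta_t'$. Since $|\eta_t-\eta_t'|\le Cc\sqrt\varepsilon$, we have $0\le1-\lambda\le Cc^2\varepsilon$. For small $c$ we may therefore define

$$
z_t=\frac{s_t+s_t'}{1+\lambda}+\Big(\varepsilon-\frac{1-\lambda}{1+\lambda}h_t\Big)^{1/2}\zeta_t .
$$

Given the past, $\mathbb Ez_t=0$, $\mathbb Ez_ts_t=\mathbb Ez_ts_t'=h_t$ and $\mathbb Ez_t^2=h_t+\varepsilon$. The same process $z_t$ satisfies (S.1) with either factor and $\Sigma=\varepsilon$. Embedding gives $\Sigma_e=I_d$ in both models.

The factors are bounded, and their squares have conditional variances bounded below. Each of $\sqrt d(z_t-s_t)$ and $\sqrt d(z_t-s_t')$ is bounded in absolute value by $C+|\zeta_t|$. Assumption 3.1 follows.

**Part (ii).** We build an observed volatility recursion $G_t$ that does not depend on $\theta$. The true conditional covariance of $z_t$ will differ from it by a hidden term $\Delta_t$ with mean zero given the observations.

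Take $\varepsilon\le a^2$ and $\|\theta-\theta_0\|\le a^2\varepsilon$, with $\Phi=\Phi_0$. Fix a reference distribution $F$ as in Section S.2. Constants in this part depend only on $(\Omega_0,A_*,B_0,F)$. For small $a$,

$$
\|\mathbf A\|\le Ca^2,\qquad \|\mathbf A^{-1}\|\le Ca^{-2},\qquad \mathbf A^{-1}\mathbf A_0=\mathrm{Id}+O(a\varepsilon).
$$

Set

$$
\Sigma=\varepsilon I-(\mathrm{Id}-\Phi)^{-1}(\Omega-\Omega_0),\qquad \Omega_*=\Omega+(\mathrm{Id}-\Phi)\Sigma=\Omega_0+\varepsilon(\mathrm{Id}-\Phi)I .
$$

Then $\Sigma=\varepsilon I+O(a^2\varepsilon)$, and $\Omega_*$ does not depend on $\theta$.

Choose a norm $|\cdot|$ on $\mathbb S$ in which $\mathbf B_0$ contracts by a factor $\beta<1$. Let $\mathcal B$ be a closed ball in this norm, centered at $(\mathrm{Id}-\mathbf B_0)^{-1}\Omega_0$ and consisting of positive definite matrices. The state $(G,\Delta)$ ranges over the compact set

$$
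\mathcal B\times\{\Delta\in\mathbb S:|\Delta|\le a^{3/2}\sqrt\varepsilon\}.
$$

*The transition.* Given the state, put $\Gamma=G+\Delta$ and $H=\Gamma-\Sigma$, and define

$$
\mathsf L_GX=G^{-1}X+XG^{-1},\qquad \mathsf K_G=\mathbf B_0+\varepsilon\mathbf A_0\mathsf L_G,\qquad \tau(\zeta)=\langle G^{-1/2}\Delta G^{-1/2},q(\zeta)\rangle .
$$

For small $a$ we have $|\tau|\le C|\Delta|\le1/2$. Draw $\zeta$ from $(1+\tau)\,dF$ and set $z=G^{1/2}\zeta$. By (S.2), $\mathbb Ez=0$ and $\mathbb Ezz^\top=\Gamma$. Define

$$
\mu=H\Gamma^{-1}z,\qquad
Q=H+\mathbf A^{-1}\Big\{\mathbf A_0(\mathrm{Id}-\varepsilon\mathsf L_G)(zz^\top-\Gamma)-\frac{\tau}{1+\tau}\mathsf K_G\Delta\Big\}.
$$

These will be the first two moments of $s$ given $z$ and the state, so we must check that $R=Q-\mu\mu^\top$ is positive definite. We have $\mathsf L_G\Gamma=2I+O(|\Delta|)$ and $\|\mathbf A^{-1}\|\,|\Delta|^2\le Ca\varepsilon$. Also $\mu=z-\Sigma\Gamma^{-1}z$. Therefore

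$$
Q=zz^\top-\varepsilon\mathsf L_G(zz^\top)+\varepsilon I+O(a\varepsilon),\qquad
\mu\mu^\top=zz^\top-\varepsilon\mathsf L_G(zz^\top)+O(a\varepsilon).
$$

Hence $\varepsilon I/2\preceq R\preceq2\varepsilon I$ for small $a$.

Draw $\chi\sim F$ independently and set $s=\mu+R^{1/2}\chi$. Since $\mathbb E\{\tau/(1+\tau)\}=\int\tau\,dF=0$, we have $\mathbb Ess^\top=\mathbb EQ=H$. Moreover, $\mathbb Es=0$ and $\mathbb Esz^\top=H$. This verifies (S.1).

Update the state by

$$
G^+=\Omega_*+\Phi G+\mathbf A_0(\mathrm{Id}-\varepsilon\mathsf L_G)(zz^\top-G), \tag{S.8}
$$

$$
H^+=\Omega+\mathbf A(ss^\top)+\mathbf BH,\qquad \Delta^+=H^++\Sigma-G^+ .
$$

By (2.3), $H^++\Sigma=\Omega_*+\Phi\Gamma+\mathbf A(ss^\top-H)$. Substituting the definition of $Q$ and using $\Phi-\mathbf A_0(\mathrm{Id}-\varepsilon\mathsf L_G)=\mathsf K_G$ gives the exact identity

$$
\Delta^+=\frac{\mathsf K_G\Delta}{1+\tau}+\mathbf A(ss^\top-Q). \tag{S.9}
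$$

*The state space is preserved.* Equation (S.8) reads $G^+=\Omega_0+\mathbf B_0G+O(a^2)$, so $G^+\in\mathcal B$ for small $a$. Since $ss^\top-Q=O(\sqrt\varepsilon)$, equation (S.9) gives, again for small $a$,

$$
|\Delta^+|\le\tfrac{1+\beta}{2}\,a^{3/2}\sqrt\varepsilon+Ca^2\sqrt\varepsilon\le a^{3/2}\sqrt\varepsilon .
$$

*The observed law does not depend on $\theta$.* Start the chain with $\mathbb E(\Delta_1\mid G_1)=0$. Let $\mathcal H_t=\sigma(G_1,\zeta_1,\dots,\zeta_t)$, so that $G_t$ is $\mathcal H_{t-1}$-measurable. Suppose that $\mathbb E(\Delta_t\mid\mathcal H_{t-1})=0$. Because $\tau$ is linear in $\Delta$, the conditional law of $\zeta_t$ given $\mathcal H_{t-1}$ is $F$.

In (S.9), the denominator cancels the density $1+\tau$, and the last term has mean zero given the past and $\zeta_t$. For bounded $\varphi$, it follows that

$$
\mathbb E\{\varphi(\zeta_t)\Delta_{t+1}\mid\mathcal H_{t-1}\}=\Big(\int\varphi\,dF\Big)\,\mathsf K_{G_t}\mathbb E(\Delta_t\mid\mathcal H_{t-1})=0 .
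$$

Thus $\mathbb E(\Delta_{t+1}\mid\mathcal H_t)=0$. By induction, the $\zeta_t$ are i.i.d. with law $F$ and independent of $G_1$. The law of $\{z_t\}$ is then determined by the law of $G_1$ and by (S.8), which does not involve $\theta$.

*Stationarity.* When driven by i.i.d. draws from $F$, (S.8) is a Feller chain on the compact set $\mathcal B$. Fix an invariant law $\pi$ for it.

Now start the joint chain, which is also Feller, from $G_1\sim\pi$ and $\Delta_1=0$. At every time, $G_t\sim\pi$ and $\mathbb E\{\varphi(G_t)\Delta_t\}=0$ for every continuous $\varphi$. A weak limit point of the time averages of these laws is invariant and retains both properties. Starting from that limit gives a stationary process whose observed law does not depend on $\theta$. Extend it to $t\in\mathbb Z$ and embed it.

*Assumption 3.1.* The factor is bounded and $\|z-s\|\le C\sqrt\varepsilon$, which gives (ii) and (iv). Since $1+\tau\ge1/2$, the variance of $z^\top Xz$ given the state is at least $c\|X\|^2$. For small $a$, the same holds for $s^\top Xs$. This lower bound passes to the smaller filtration $\mathcal G_{t-1}$, giving (iii). Finally, $W=I$. ∎

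### S.5 Proof of Corollary 4.2

If two models have the same observed law, then under one of them any estimator errs by at least half their parameter distance with probability at least $1/2$. Theorem 4.1(i) thus gives the term $d^{-1/2}$. Theorem 4.1(ii) gives the term $d^{-1}$ for $(A,B)$ through the rotation (2.4) with $\phi=c/d$. It gives the term $d^{-1}$ for the intercept through $\Omega=(1+c/d)\Omega_0$.

For the term $T^{-1/2}$, obtain $\theta$ by multiplying $\Omega_0$ and $A_0$ by $1+cT^{-1/2}$. Use strong models with innovation law $F$, loading $U=J$, and independent standard normal noise. For small $c$, both belong to $\mathcal P$ by (S.3).

Draw $H_1^0$ and $H_1$ independently from the two stationary laws, and start each model from its own value. Reveal both initial values and $s_1,\dots,s_T$. This can only help an estimator. On paths possible under both models, the two recursions are bounded above and below and satisfy

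$$
\|H_t-H_t^0\|\le C(\gamma^t+T^{-1/2}).
$$

The density of $F$ is positive near zero and has a compactly supported Lipschitz square root. The conditional Hellinger affinity at time $t$ is therefore at least

$$
\max\{c,\ 1-C\|H_t-H_t^0\|^2\}\ge\exp\{-C'(\gamma^{2t}+T^{-1})\}.
$$

Integrating successively from time $T$ backward bounds the total affinity below by a positive constant. The two error probabilities of any test sum to at least half the squared affinity. This gives the term $T^{-1/2}$ for both $\Omega$ and $(A,B)$. Taking the larger of the two lower bounds in each case completes the proof. ∎
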